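# How Good Can the Black Box Be? Limits of ReLU Representations for Imbalanced Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for imbalanced data are often trained on top of a representation learned without labels. Yang and Xu justify this with two concentric Gaussian classes in $\mathbb R^d$, assuming that a black box supplies the squared norm of the input. We determine how much of that feature's value a ReLU encoder can deliver in their model. The encoder has $L$ hidden layers of width $m\ge 12d$, unrestricted weights, and $d-r$ outputs, where $1\le r<d$. Any classifier may be placed on top.

Up to a constant factor in $m$, the quantity $r(r/m)^{4L}$ equals (1) the Kullback–Leibler divergence that the best encoder loses; (2) the logarithm of the best error divided by the Bayes error, within an additive constant, for large $d$ and imbalance ratios up to $e^{\alpha d}$, with $\alpha$ fixed below the per-coordinate divergence; and (3) the drop in the logarithm of the largest tolerable imbalance ratio, within $O(\sqrt d)$.

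In particular, an encoder of linear width and bounded depth that halves the dimension is exponentially worse than the black box, however many labels are used to train it. An explicit encoder that uses no labels attains the bounds.

## 1 Introduction

When one class is rare, its labels are scarce, and it is tempting to postpone their use. Yang and Xu [1] showed that self-supervised pre-training improves a wide range of methods for long-tailed recognition. Their explanation uses two centered Gaussians with different variances. A linear classifier on the raw input, with positive intercept, has error at least $1/4$ [1, Theorem 2]. A linear classifier on the feature $k_1\|X\|^2+k_2$ has error $e^{-\Omega(d)}$ with high probability [1, Theorem 3].

The second result takes the feature as given. This feature is a sufficient statistic, so with the best threshold the guarantee improves all the way to the Bayes error. In the experiments of [1], however, the representation is computed by a ReLU network. This leaves a question:

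<p align="center"><em>How far can the guarantee be improved when the black box must be a ReLU encoder?</em></p>

On the negative side, we prove that every ReLU encoder that reduces the dimension destroys a definite amount of information about the class. The bound holds for all weights and all downstream classifiers, so it covers every pretext task and every form of supervised fine-tuning. It is not enough here to show that the norm is hard to approximate. An encoder could instead pack digits of the input into its output, as in [2], and leave the decoding to the classifier.

On the positive side, an explicit encoder matches the bound after a constant-factor change in width. It depends on neither the labels nor the imbalance ratio.

**Contributions.** In the model of [1], and up to a constant factor in width: **(i)** we determine the information lost by the best ReLU encoder, for every depth, every output dimension below $d$ and every width $m\ge12d$; **(ii)** we determine the resulting loss in the error exponent, uniformly over an exponential range of imbalance ratios; **(iii)** we locate, within a factor $e^{O(\sqrt d)}$, the imbalance ratio beyond which no such encoder does appreciably better than always predicting the majority.

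## 2 Imbalanced Learning with ReLU Representations

### 2.1 Theoretical Setup

**Data.** Fix $\beta>1$. The minority class is $P_+=\mathcal N(0,I_d)$ and the majority class is $P_-=\mathcal N(0,\beta I_d)$, with densities $f_\pm$. This is the model of [1, Section 4.1], rescaled and without the restriction $\beta>3$. The class probabilities are $p_\pm$ and the imbalance ratio is $\rho=p_-/p_+$. Put
$$\theta=1-1/\beta,\qquad \kappa=(\log\beta-\theta)/2,$$
so that $\mathrm{KL}(P_+\|P_-)=\kappa d$. The Bayes error is $\mathrm{err}^*=\int\min(p_+f_+,p_-f_-)$.

**Encoders and heads.** Let $\Psi(m,L,k)$ be the set of maps $\psi:\mathbb R^d\to\mathbb R^k$ computed with $L$ hidden layers of at most $m$ ReLU units each. Every pre-activation and every output is an affine function of the input and of all earlier units. Thus skip connections are allowed and weights are unrestricted.

A *head* is any measurable function of $Z=\psi(X)$. Let $\mathrm{err}(m,L,k)$ be the infimum of the error probability over all encoders in $\Psi(m,L,k)$ and all heads.

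**Standing assumptions.** Throughout, $L\ge1$, $1\le k<d$ and $m\ge12d$. Narrower encoders can be padded with idle units, so they obey our impossibility results with $m=12d$. We write
$$r=d-k,\qquad \Lambda(a)=r\Big(\frac{ar}{m}\Big)^{4L}.$$
Positive constants $c,C$ may change from line to line. They never depend on $d,m,L,k$ or $\rho$.

### 2.2 Main Results

We first measure what the encoder destroys. Let $\psi P$ denote the law of $\psi(X)$ for $X\sim P$.

**Theorem 1.** *There are $c,C>0$, depending only on $\beta$, such that*
$$\Lambda(c)\ \le\ \kappa d-\sup_{\psi\in\Psi(m,L,k)}\mathrm{KL}(\psi P_+\|\psi P_-)\ \le\ \Lambda(C).$$

The error probability is governed by inputs that are exponentially rare under both classes, so Theorem 1 does not control it. The same law nevertheless holds.

**Theorem 2.** *Fix $0\le\alpha<\kappa$. There are $c,C,d_0>0$, depending only on $\beta$ and $\alpha$, such that for $d\ge d_0$ and $1\le\rho\le e^{\alpha d}$,*
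$$\Lambda(c)-C\ \le\ \log\frac{\mathrm{err}(m,L,k)}{\mathrm{err}^*}\ \le\ \Lambda(C)+C.$$
*The upper bound is achieved by an encoder that has no skip connections and does not depend on $\rho$. For $k=1$, the head is a threshold.*

**Interpretation.**

(1) *Encoders of linear width and bounded depth lose in the exponent.* If $m=O(d)$, $L=O(1)$ and $k\le d/2$, every head has error at least $e^{\Omega(d)}\,\mathrm{err}^*$. The black box of [1] has no such loss.

(2) *Depth and width trade off at a definite rate.* For $k\le d/2$ and $m/d$ above a large constant, the Bayes exponent is reached if and only if $L\log(m/d)\to\infty$.

(3) *Labels and extra features buy little.* Take an encoder with $d/2$ outputs and any head, both trained on unlimited labels. The lower bound on its loss in the exponent is matched by a single label-free feature and a threshold, at the same depth and a constant multiple of the width.

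### 2.3 Proof Framework

For the lower bounds, we give the head more information than $Z$. Before each layer we reveal a noisy copy of the input. We then reveal each pre-activation of that layer with *multiplicative* noise. This noise preserves signs, so the head learns the linear region exactly.

The revealed pre-activations carry little further information, because a unit matters only when the input is close to its hyperplane. Each layer therefore shrinks the posterior by a factor of only $O(m/r)$ per direction, on average.

The multiplicative noise also makes the posterior vanish polynomially at the faces of the region. For such densities we prove that a definite quadratic must fluctuate, regardless of the number of faces. The log-likelihood ratio is such a quadratic, and its remaining fluctuation is the lost information.

## 3 A Closer Look at Extreme Imbalance

Always predicting the majority has error $p_+$, and a useful classifier must beat this. For $\varepsilon\in(0,1)$, define the *tolerable imbalance*
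$$\rho_\varepsilon=\sup\{\rho>0:\ \mathrm{err}(m,L,k)\le(1-\varepsilon)p_+\}.$$
With the exact squared norm in place of the encoder, its logarithm would be $\kappa d+O(\sqrt d)$.

**Theorem 3.** *There are $c,C>0$, depending only on $\beta$ and $\varepsilon$, such that*
$$\Lambda(c)-C\sqrt d\ \le\ \kappa d-\log\rho_\varepsilon\ \le\ \Lambda(C)+C\sqrt d .$$

**Interpretation.** *The architecture alone can force the minority to be abandoned.* Let $m=O(d)$, $L=O(1)$ and $k\le d/2$. Take $\rho=e^{\alpha d}$, with $\alpha$ slightly below $\kappa$, and $d$ large. The Bayes error is then exponentially smaller than $p_+$, yet every encoder and head has error above $0.99\,p_+$. Re-weighting, re-sampling and pre-training cannot help, since they only select weights.

### 3.1 Further Analysis

The method also applies to non-spherical classes, and it measures how well the assumed feature itself can be recovered.

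**Theorem 4.** *(a) Let $P_\pm=\mathcal N(\mu_\pm,\Sigma_\pm)$ be any nondegenerate Gaussians on $\mathbb R^d$. Suppose that $d'>k$ eigenvalues of $\Sigma_+^{-1}\Sigma_-$ are all at least $\beta$, or are all at most $1/\beta$. Put $r'=d'-k$. Then every $\psi\in\Psi(m,L,k)$ satisfies*
$$\mathrm{KL}(P_+\|P_-)-\mathrm{KL}(\psi P_+\|\psi P_-)\ge r'(cr'/m)^{4L},$$
*where $c>0$ depends only on $\beta$.*

*(b) For $X\sim\mathcal N(0,I_d)$ there are absolute constants $c,C>0$ such that*
$$\Lambda(c)\le\inf_{\psi\in\Psi(m,L,k)}\ \inf_{G}\ \mathbb E\big(\|X\|^2-G(\psi(X))\big)^2\le\Lambda(C),$$
*where $G$ ranges over measurable functions.*

## 4 Related Work

**Imbalanced Learning.** Besides [1], Liu et al. [3] study why self-supervised features are robust to imbalance. Chatterji et al. [4] prove minimax lower bounds driven by the number of minority samples. Our limits concern the representation, and they persist with infinite data.

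**Expressivity of ReLU Networks.** The closest lower bounds we know are those of Yarotsky [5], Liang and Srikant [6], and Safran and Shamir [7], which count linear pieces along a line. For a strongly convex target on the unit cube, [7] gives a squared error of at least order $(2m)^{-4(L+1)}$. Such bounds contain no growing factor in $d$ and do not allow an arbitrary head. For $k=1$ and fixed $L$, Theorem 4(b) gives the true order under the Gaussian measure, $d^{4L+1}m^{-4L}$.

Exponential depth separations are known for specially constructed targets [8, 9, 10]. Superlinear width bounds are known for the maximum function, either for exact computation [11] or at small depth with bounded weights [12]. These works do not address error exponents or the information in a representation. Our upper bound adapts the folding construction of Telgarsky [13] and Yarotsky [5], in its wide form [14], to a non-uniform grid.

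**Information Loss and Convex Geometry.** Gupta and Hero [15] study the error exponent lost by fine quantization in fixed dimension. Rademacher and Vempala [16] bound $\mathrm{Var}\|X\|^2$ from below on polytopes with polynomially many facets, with a logarithmic loss. Our Lemma 1 is an analogue for barrier densities, with no dependence on the number of facets. Revealing whitened Gaussian observations comes from Eldan's stochastic localization [17]; see also [18].

## 5 Conclusion

In the Gaussian model of [1], replacing the black box by a ReLU encoder costs $r(r/m)^{4L}$ in the exponent, up to a constant factor in $m$. Labels cannot remove this cost, and an encoder that uses no labels pays no more. Our encoder is constructed by hand. Whether a standard pretext task finds one as good remains open.

## Broader Impact

These results show that poor recall on a rare class can come from the architecture as well as from the data. They concern Gaussian classes and ReLU encoders, and they do not predict the performance of a deployed system.

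# Appendices

## A Tools for the Lower Bounds

We write $h$ for differential entropy and use four standard facts.

- Marginals of log-concave functions are log-concave (Prékopa's theorem; see [20]).
- A log-concave real variable with standard deviation $\lambda$ has density at most $1/\lambda$ [19].
- If $Q\succ0$, a density of the form $e^{-x^\top Qx/2}$ times a log-concave function has covariance $\preceq Q^{-1}$ (the Brascamp–Lieb inequality [20]).
- A density on $\mathbb R^n$ with covariance $\Sigma$ has entropy at most $\frac n2\log(2\pi e\,\mathrm{tr}\Sigma/n)$.

Since $L\ge1$, a constant factor in front of $\Lambda(a)$ can be absorbed into $a$. Also, $\Lambda(c)\le r$ for $c\le1$.

### A.1 Quadratics fluctuate under barrier densities

A *barrier function* on an $r$-dimensional Euclidean space is a positive multiple of
$$e^{-x^\top Qx/2+b\cdot x}\prod_{i}g_i(x)_+^3,$$
where $Q\succ0$ and the $g_i$ are finitely many affine functions. A *barrier density* is a barrier function with integral one. It is log-concave. We call a quadratic polynomial *$\theta$-curved* if its Hessian is $\succeq\theta I$ or $\preceq-\theta I$.

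**Lemma 1.** *If $B$ is a barrier density with covariance $\Sigma$ and $q$ is $\theta$-curved, then*
$$\mathrm{Var}_B(q)\ge\frac{\theta^2(\mathrm{tr}\Sigma)^2}{27r}\ge\frac{\theta^2\,r\,e^{4h(B)/r}}{27(2\pi e)^2}.$$

*Proof.* Discard the constant $g_i$. Put $y=x-\mathbb Ex$, $U=-\log B$ and $u_i=g_i/\mathbb Eg_i$. On $\{B>0\}$ define
$$S=y\cdot\nabla U-r=y\cdot(Qx-b)+3\sum_i(1/u_i-1)-r.$$
Then $\mathrm{div}(yB)=-SB$. Both $B$ and $SB$, extended by zero, are $C^1$ with Gaussian decay. Integration by parts therefore gives $\mathbb E[FS]=\mathbb E[y\cdot\nabla F]$ for $F=1$, $F=q$ and $F=S$. These three identities yield
$$r=\mathbb E\,y^\top Qy+3\sum_i\mathbb E(1/u_i-1),\tag{1}$$
$$|\mathrm{Cov}(q,S)|=|\mathbb E\,y^\top(\nabla^2q)\,y|\ge\theta\,\mathrm{tr}\Sigma,\tag{2}$$
$$\mathbb ES^2=r+\mathbb E\,y^\top Qy+3\sum_i\mathbb E(1/u_i-1)^2.\tag{3}$$

We claim that each $u=u_i$ satisfies
$$\mathbb E(1/u-1)^2\le26\,\mathbb E(1/u-1).\tag{4}$$
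Given (4), equations (1) and (3) show that $\mathbb ES^2\le27r$. Cauchy–Schwarz and (2) then prove the first inequality of the lemma. The second follows from the entropy bound above.

To prove (4), note that $u$ has mean $1$. By Prékopa's theorem, its density on $(0,\infty)$ is $p(u)=u^3e^{-V(u)}$, with $V$ convex and possibly infinite.

We first show that $p(u)/u^2=ue^{-V(u)}$ is nondecreasing on $(0,1/5]$. The support of $p$ is an interval containing $1$. So if monotonicity fails, the right derivative satisfies $V'(u_0)>1/u_0>5$ at some interior point $u_0<1/5$ of the support. Given $u>u_0$, the density of $v=u-u_0$ divided by $v^3e^{-5v}$ is then nonincreasing. Hence $v$ is stochastically dominated by a Gamma variable of mean $4/5$. This gives $\mathbb Eu\le u_0+4/5<1$, a contradiction.

By this monotonicity,
$$\mathbb E\big[(1/u-1)^2;\,u\le\tfrac1{10}\big]\le\int_0^{1/10}\frac{p(u)}{u^2}du\le\int_{1/10}^{1/5}\frac{p(u)}{u^2}du\le\tfrac{25}{16}\,\mathbb E\big[(1/u-1)^2;\,u>\tfrac1{10}\big].$$
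The last expectation is at most $10\,\mathbb E[(1-u)^2/u]=10\,\mathbb E(1/u-1)$. Since $10(1+25/16)\le26$, (4) follows. ∎

**Lemma 2.** *If $B,B'$ are log-concave densities on $\mathbb R^r$ with $\int\sqrt{BB'}\ge e^{-a}$, then $h(B')\ge h(B)-2a-3r$.*

*Proof.* Integrating $B((x+x_0)/2)\ge\sqrt{B(x)B(x_0)}$ over $x$ gives $\int\sqrt B\le2^r\|B\|_\infty^{-1/2}$. The same holds for $B'$. Therefore
$$e^{-a}\le2^r\big(\|B\|_\infty/\|B'\|_\infty\big)^{1/2}.$$
By Jensen's inequality, $h(B)\le2\log\int\sqrt B\le2r\log2-\log\|B\|_\infty$. Combine these with $h(B')\ge-\log\|B'\|_\infty$ and $4\log2<3$. ∎

### A.2 One unit reveals little

Let $\xi$ have the Gamma density $v^2e^{-v}/2$ on $(0,\infty)$, and put $\gamma(v)=v_+^3e^{-v}/2$. For $g\ne0$, the variable $\xi/g$ has the sign of $g$. Its density with respect to $dt/|t|$ is $\gamma(gt)$.

**Lemma 3.** *There are a probability kernel $\mathcal Q$ and an absolute constant $C$ with the following property. If $g$ has density at most $1/\lambda$ and $\hat g=g+N$, with $N\sim\mathcal N(0,1)$ independent of $g$, then*
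$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi/g\mid g)\,\big\|\,\mathcal Q(\cdot\mid\hat g)\big)\le C/\lambda.$$

*Proof.* Put $\eta=1/(2+\hat g^2)$. With respect to $dt/|t|$, let
$$\mathcal Q(t\mid\hat g)=(1-\eta)\gamma(\hat gt)+\tfrac\eta4e^{-|\log|t||}.$$
Write $\mathcal K(g,N)\ge0$ for the divergence in the statement.

Suppose $|g|\ge1$ and $|N|\le|g|/2$, so that $v=\hat g/g\in[1/2,3/2]$. Keeping only the first term of $\mathcal Q$ gives
$$\mathcal K\le-\log(1-\eta)+3(v-1-\log v)\le(8+3N^2)/g^2.$$
In all other cases, keeping only the second term gives
$$\mathcal K\le C+\log(2+\hat g^2)+\big|\log|g|\big|.$$
The logarithm is integrable at $0$, and the event $|N|>|g|/2$ has a Gaussian tail in $g$. Hence $\int_{\mathbb R}\mathbb E_N\mathcal K(g,N)\,dg\le C$. The density bound on $g$ finishes the proof. ∎

### A.3 The transcript of an encoder

**Proposition 4.** *Fix $C_0\ge1$ and $\varepsilon\in(0,1)$. Let $\nu$ be a positive log-concave density on $\mathbb R^d$ with covariance $\sigma^2I$, where $\sigma^2\ge1/2$. Assume that*
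$$D_0:=\tfrac d2\log(2\pi e\sigma^2)-h(\nu)\le C_0r.$$
*For every $\psi\in\Psi(m,L,k)$ there is a channel from $X$ to a transcript $T$ with the following properties.*

1. *If $X$ has a density, then $\psi(X)$ is almost surely a fixed function of $T$.*
2. *Each $T$ determines an $r$-dimensional affine subspace $F_T$ and a barrier function $\mathcal L_T$ on it. If $X$ has any density $f$, the law of $(T,X)$ is $f(x)\mathcal L_T(x)\,\mu(dT)\,dx$. Here $dx$ is Lebesgue measure on $F_T$, and $\mu$ does not depend on $f$.*
3. *Let $\nu_T\propto\nu\mathcal L_T$ be the posterior under $X\sim\nu$. Call $T$ **good** if $\mathrm{Var}_B(q)\ge\Lambda(c)$ for every $\theta$-curved $q$ on $F_T$ and every barrier density $B$ on $F_T$ with $\int\sqrt{B\nu_T}\ge e^{-C_0r}$. For some $c=c(\theta,C_0,\varepsilon)\in(0,1]$, the transcript is good with probability at least $1-\varepsilon$ under $\nu$.*

*Proof.* **Construction.** Put $\lambda=m/r$ and $\Sigma_0=\sigma^2I$. For $\ell=1,\dots,L$, perform the following steps, using independent noise throughout.

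- Reveal $W_\ell=\lambda\Sigma_{\ell-1}^{-1/2}X+N_\ell$, where $N_\ell\sim\mathcal N(0,I_d)$.
- The signs in earlier layers are already known, so each pre-activation of layer $\ell$ equals a known affine function of $X$. Ignore the constant ones. Rescale each of the others by a positive number, to the form $g_i(x)=e_i\cdot\lambda\Sigma_{\ell-1}^{-1/2}x+b_i$ with $\|e_i\|=1$. Reveal $t_i=\xi_i/g_i(X)$.
- Let $\Sigma_\ell$ be the covariance of $X$ given everything revealed so far, computed under the prior $\nu$.

Call the record of these rounds $T'$. It determines all the signs, and hence an affine map that agrees with $\psi$ at $X$. Choose a $k\times d$ matrix $O$ with orthonormal rows whose span contains the rows of the linear part of this map. Set $T=(T',OX)$ and $F_T=\{x:Ox=OX\}$. Property 1 follows.

The likelihood of $T'$ given $X=x$ is a product of nondegenerate Gaussian factors and factors $\gamma(g_i(x)t_i)$. Indeed, wherever the factors from earlier rounds are nonzero, $g_i$ is the true rescaled pre-activation. So the likelihood is a barrier function, and so is its restriction $\mathcal L_T$ to $F_T$. Fubini's theorem gives property 2. In particular, all posteriors under $\nu$ are log-concave.

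**Information per round.** From now on, $X\sim\nu$. Condition on the rounds before round $\ell$. The vector $W_\ell$ has covariance $(1+\lambda^2)I$, so
$$I(X;W_\ell)\le\tfrac d2\log(1+\lambda^2)\le d\log\lambda+r/2.$$
Here we used $d/\lambda^2=dr^2/m^2\le r$.

Each $g_i(X)$ is log-concave with standard deviation $\lambda$, so its density is at most $1/\lambda$. The variable $\hat g_i=e_i\cdot W_\ell+b_i$ equals $g_i(X)$ plus independent standard Gaussian noise. Given $X$, the $t_i$ are independent of each other and of $W_\ell$. Comparing their law with $\prod_i\mathcal Q(\cdot\mid\hat g_i)$ and applying Lemma 3 gives
$$I\big(X;(t_i)_i\mid W_\ell\big)\le Cm/\lambda=Cr.$$
Put $\delta=\sigma\lambda^{-L}$. Summing over the rounds,
$$h(X\mid T')\ge\tfrac d2\log(2\pi e\delta^2)-D_0-CLr.\tag{5}$$

**Passing to the fiber.** The posterior after round $\ell$ has a Gaussian factor of precision $\lambda^2\Sigma_{\ell-1}^{-1}$. The Brascamp–Lieb inequality gives $\Sigma_\ell\preceq\lambda^{-2}\Sigma_{\ell-1}$. Thus the last Gaussian factor has precision $\succeq\delta^{-2}I$. It follows that both the posterior given $T'$ and its restriction $\nu_T$ have covariance $\preceq\delta^2I$. Consequently,
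$$h(OX\mid T')\le\tfrac k2\log(2\pi e\delta^2),\qquad D_T:=\tfrac r2\log(2\pi e\delta^2)-h(\nu_T)\ge0.$$
By the chain rule, $\mathbb E\,h(\nu_T)=h(X\mid T')-h(OX\mid T')$. So (5) gives $\mathbb ED_T\le D_0+CLr$.

By Markov's inequality, $D_T\le(C_0+C)Lr/\varepsilon$ with probability at least $1-\varepsilon$. On this event $e^{h(\nu_T)/r}\ge(cr/m)^L$. Lemma 2 gives the same bound, with a smaller $c$, for every $B$ in property 3. Lemma 1 then gives $\mathrm{Var}_B(q)\ge\Lambda(c)$. ∎

## B The Label-Free Encoder

**Lemma 5.** *For $n\ge2$ and $L\ge1$, there is a function $\varphi:\mathbb R\to\mathbb R$ computed by a ReLU network with $L$ hidden layers, width at most $6n$ and no skip connections, such that*
$$\min(x^2,9\beta)\le\varphi(x)\le x^2+4\beta,\qquad\int(\varphi(x)-x^2)^2e^{-x^2/(2\beta)}dx\le(C/n)^{4L}.$$
*The constant $C$ depends only on $\beta$.*

*Proof.* **The function.** Let $A=5\sqrt{\beta L}$. Start from the grid with knots $\pm A\log\frac n{n-i}$ for $0\le i\le n-1$. The interval containing $x$ has length
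$$\Delta\le\min\big(A\log2,\ 2Ae^{|x|}/n\big).$$
Let $\varphi_\ell$ interpolate $x^2$ linearly on the grid obtained by cutting each interval into $n^{\ell-1}$ equal parts. Extend it by a constant for $|x|\ge A\log n$. Take $\varphi=\varphi_L$.

Inside the grid,
$$0\le\varphi-x^2\le\frac{\Delta^2}{4n^{2L-2}}\le\min\big(4\beta,\ A^2e^{2|x|}n^{-2L}\big).$$
Outside it, $9\beta\le\varphi\le x^2$, and the contribution to the integral is at most $Ce^{-(A\log n)^2/(4\beta)}\le Cn^{-4L}$. Both bounds follow, since $A^4\le C^L$.

**The network.** On an interval of the $\ell$-th grid, of length $\Delta_\ell$, let $\tau\in[0,1]$ be the relative position of $x$. Put
$$b_\ell=\Delta_\ell^2,\qquad v_\ell=\Delta_\ell^2\min(\tau,1-\tau).$$
Outside the grid, let $v_\ell=0$ and let $b_\ell$ keep its value from the outermost interval.

On each interval, $\varphi_{\ell+1}-\varphi_\ell$ and $v_{\ell+1}$ equal $\Delta_\ell^2$ times fixed functions of $\min(\tau,1-\tau)$. These fixed functions are continuous and piecewise linear, vanish at $0$, and break only at multiples of $1/(2n)$. Hence both quantities are fixed linear combinations of the $n$ units
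$$\big(v_\ell-ib_\ell/(2n)\big)_+,\qquad0\le i<n.$$
Also $b_{\ell+1}=b_\ell/n^2$. Two more units carry the nonnegative values $\varphi_\ell$ and $b_\ell$. So one layer of width $n+2$ advances the triple $(\varphi_\ell,v_\ell,b_\ell)$.

It remains to compute the first triple. Replace each jump of $b_1$ by a short linear ramp that starts at the knot. The three functions are then continuous and piecewise linear, constant near $-\infty$, and have at most $6n$ breakpoints in total. One layer of width $6n$ computes them.

If the ramps are short enough, then $v_\ell<b_\ell/(2n)$ on them for all $\ell\le L$, for both the original and the modified $b_\ell$. Only the unit $i=0$ can be active there, and it does not involve $b_\ell$. So the modification does not change $\varphi$. ∎

**The encoder.** Take $n=\lfloor(m-2(k-1))/(6(r+1))\rfloor$. Since $m\ge12d$, we have $n\ge\max(2,m/(30r))$. Define
$$\psi(x)=\Big(x_1,\dots,x_{k-1},\ \sum_{i=k}^d\varphi(x_i)\Big).$$
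Carrying a coordinate costs two units per layer, so $\psi\in\Psi(m,L,k)$ without skip connections. From $Z=\psi(x)$, a head can compute
$$\sum_{i<k}Z_i^2+Z_k=\|x\|^2+\Xi(x),\qquad\Xi(x)=\sum_{i=k}^d\big(\varphi(x_i)-x_i^2\big).$$

**An exponential moment.** For $t\in[0,1]$, let $P_t$ be the Gaussian with density $f_t\propto f_+^tf_-^{1-t}$. Its precision is $(1/\beta+t\theta)I$. Let $v\in\{\theta(1-t)/2,\,-\theta t/2\}$ and $y(x)=v(\varphi(x)-x^2)$.

By Lemma 5, $y_+\le2\beta+\theta tx^2/2$. So the density of one coordinate of $P_t$, multiplied by $e^{y_+}$, is at most $Ce^{-x^2/(2\beta)}$. The inequality $e^y\le1+y+y^2e^{y_+}/2$ and Lemma 5 now give $\log\mathbb E_te^y\le\mathbb E_ty+(C/n)^{4L}$. Summing over the $r+1$ coordinates,
$$\log\mathbb E_t\,e^{v(\Xi-\mathbb E_t\Xi)}\le\Lambda(C).\tag{6}$$

## C Proof of Theorem 1

Let $q_0=\log(f_+/f_-)=\frac d2\log\beta-\frac\theta2\|x\|^2$. It is $\theta$-curved on every affine subspace.

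**Lower bound.** Fix $\psi$ and apply Proposition 4 with $\nu=f_+$ and $C_0=1$. For $u\in[0,1]$, put
$$K(u)=\log\int_{F_T}f_+^uf_-^{1-u}\mathcal L_T,\qquad B_u=e^{-K(u)}f_+^uf_-^{1-u}\mathcal L_T.$$
Each $B_u$ is a barrier density. The posteriors under $P_+$ and $P_-$ are $B_1=\nu_T$ and $B_0$. We have $K''(u)=\mathrm{Var}_{B_u}(q_0)$ and
$$\mathrm{KL}(B_1\|B_u)=K(u)-K(1)+(1-u)K'(1)=\int_u^1(v-u)K''(v)\,dv.\tag{7}$$
This is largest at $u=0$. Call that value $J_T$.

Suppose $T$ is good and $J_T\le r$. By Jensen's inequality,
$$\int\sqrt{B_1B_u}\ge e^{-\mathrm{KL}(B_1\|B_u)/2}\ge e^{-r/2}\quad\text{for all }u\in[0,1].$$
Hence $K''\ge\Lambda(c)$ on $[0,1]$, and (7) gives $J_T\ge\Lambda(c)/2$. If instead $J_T>r$, then $J_T\ge\Lambda(c)$ trivially. After decreasing $c$,
$$J_T\ge\Lambda(c)\quad\text{for every good }T.\tag{8}$$
Take $\varepsilon=1/2$. The chain rule and data processing give
$$\kappa d-\mathrm{KL}(\psi P_+\|\psi P_-)\ge\mathbb E_+J_T\ge\Lambda(c)/2.$$

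**Upper bound.** For the encoder of Appendix B, the variable $w=q_0-\frac\theta2(\Xi-\mathbb E_+\Xi)$ is a function of $Z$. By (6) with $t=1$,
$$\mathbb E_+w=\kappa d,\qquad\mathbb E_-e^w=\mathbb E_+e^{-\theta(\Xi-\mathbb E_+\Xi)/2}\le e^{\Lambda(C)}.\tag{9}$$
The Donsker–Varadhan inequality gives $\mathrm{KL}(\psi P_+\|\psi P_-)\ge\mathbb E_+w-\log\mathbb E_-e^w\ge\kappa d-\Lambda(C)$. ∎

## D Proof of Theorem 2

**The Bayes error.** Put $a_\pm=p_\pm f_\pm$ and
$$q=\log\frac{a_+}{a_-}=\frac\theta2(R^2-\|x\|^2),\qquad R^2=\frac{d\log\beta-2\log\rho}\theta.$$
The ratio $R^2/d$ lies in $[1+2(\kappa-\alpha)/\theta,\ (\log\beta)/\theta]$, a compact subinterval of $(1,\beta)$. So $P_t=\mathcal N(0,(R^2/d)I)$ for some $t\in[4s,1-4s]$, where $s>0$ depends only on $\alpha$ and $\beta$. With $\Gamma=\int a_+^ta_-^{1-t}$,
$$a_+=\Gamma f_te^{(1-t)q},\qquad a_-=\Gamma f_te^{-tq}.\tag{10}$$

Under $P_t$, the variable $q$ has the law of $\frac{\theta R^2}{2d}(d-\chi_d^2)$. For large $d$, its density is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ on $[-1,1]$. Therefore
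$$c\,\Gamma/\sqrt d\le\mathrm{err}^*\le C\,\Gamma/\sqrt d.\tag{11}$$

**Lower bound.** If $r<\sqrt d$, then $\Lambda(1)\le1$ and the bound is trivial. Assume $r\ge\sqrt d$.

We apply Proposition 4 to the law of the inputs on which the Bayes classifier errs,
$$\nu=\min(a_+,a_-)/\mathrm{err}^*.$$
This density is positive, radial and log-concave. By (10) and (11), $\nu\le C\sqrt d\,f_te^{-4s|q|}$. The upper bound on the density of $q$ then gives
$$\mathbb E_\nu e^{2s|q|}\le C.\tag{12}$$
Hence the covariance of $\nu$ is $\sigma^2I$ with $\sigma^2=R^2/d+O(1/d)\ge1/2$. Moreover,
$$D_0=\mathrm{KL}(\nu\|\mathcal N(0,\sigma^2I))\le\mathrm{KL}(\nu\|P_t)\le\log(C\sqrt d)\le Cr.$$
So the proposition applies. We take $\varepsilon=1/4$ and $C_0$ large in terms of $\alpha$ and $\beta$.

For a transcript $T$, define
$$M(u)=\int_{F_T}a_+^ua_-^{1-u}\mathcal L_T,\qquad M_*=\int_{F_T}\min(a_+,a_-)\mathcal L_T.$$
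Under $\nu$, the law of $T$ is $M_*\,\mu(dT)/\mathrm{err}^*$. Any head is a function of $T$, so its error is at least
$$\int\min\big(M(0),M(1)\big)\,d\mu=\mathrm{err}^*\cdot\mathbb E_\nu\frac{\min(M(0),M(1))}{M_*}.\tag{13}$$

By (12) and Markov's inequality, with $\nu$-probability at least $1/2$ the transcript is good and satisfies $\mathbb E_{\nu_T}e^{2s|q|}\le C_1$. Here $C_1$ does not depend on $C_0$. Fix such a $T$.

Let $u\in[1-2s,1]$. Then $a_+^ua_-^{1-u}=a_+e^{-(1-u)q}$. Where $q\ge0$, this is at most $a_+$. Where $q<0$, it is at most $\min(a_+,a_-)e^{2s|q|}$. Hence
$$M_*\le M(u)\le M(1)+C_1M_*\le(1+C_1)M(1).\tag{14}$$

Suppose that $M(1)\le e^rM_*$. The barrier density $B_u=a_+^ua_-^{1-u}\mathcal L_T/M(u)$ is at least $(M_*/M(u))\,\nu_T$ pointwise. By (14),
$$\int\sqrt{B_u\nu_T}\ge\big((1+C_1)e^r\big)^{-1/2}\ge e^{-C_0r}.$$
Since $T$ is good, $(\log M)''(u)=\mathrm{Var}_{B_u}(q)\ge\Lambda(c)$ on $[1-2s,1]$. Taking a second difference and using (14) on both sides,
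$$(1+C_1)M(1)^2\ge M(1)M(1-2s)\ge e^{s^2\Lambda(c)}M(1-s)^2\ge e^{s^2\Lambda(c)}M_*^2.$$
After adjusting constants, $M(1)/M_*\ge e^{\Lambda(c)-C}$. This also holds if $M(1)>e^rM_*$, because $\Lambda(c)\le r$.

The same argument on $[0,2s]$, with the classes exchanged, gives $M(0)/M_*\ge e^{\Lambda(c)-C}$. Substituting into (13) proves the lower bound.

**Upper bound.** Use the encoder of Appendix B, and predict the minority class when
$$w:=q-\tfrac\theta2(\Xi-\mathbb E_t\Xi)\ge0.$$
This is a function of $Z$, and it is a threshold rule when $k=1$. By (10), its error equals
$$\Gamma\,\mathbb E_t\Big[e^{\frac{\theta(1-t)}2(\Xi-\mathbb E_t\Xi)}e^{(1-t)w};\,w<0\Big]+\Gamma\,\mathbb E_t\Big[e^{-\frac{\theta t}2(\Xi-\mathbb E_t\Xi)}e^{-tw};\,w\ge0\Big].$$
By (6), each term is at most $\Gamma e^{\Lambda(C)}\,\tilde{\mathbb E}e^{-4s|w|}$. Here $\tilde{\mathbb E}$ refers to $P_t$ tilted by the corresponding factor $e^{v\Xi}$.

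Under either tilt, the coordinates are independent. Their densities are at most $Ce^{-x^2/(2\beta)}$ everywhere and at least $c$ on $[-4\sqrt\beta,4\sqrt\beta]$. Up to a shift and the factor $-\theta/2$, the variable $w$ is a sum of $d$ terms, each equal to $x_i^2$ or $\varphi(x_i)$.

Each term is at most $5\beta$ for $|x_i|\le\sqrt\beta$ and at least $9\beta$ for $|x_i|\ge3\sqrt\beta$. So each has variance at least $c$. Each also has third absolute moment at most $C$. By the Berry–Esseen theorem, $w$ falls in any unit interval with probability at most $C/\sqrt d$.

Thus $\tilde{\mathbb E}e^{-4s|w|}\le C/\sqrt d$. By (11), the error is at most $Ce^{\Lambda(C)}\mathrm{err}^*$. ∎

## E Proof of Theorem 3

**Lower bound.** Suppose $\mathrm{err}(m,L,k)\le(1-\varepsilon)p_+$. Choose an encoder and a head with error at most $(1-3\varepsilon/4)p_+$. Let $\mathcal A$ be the event that the head predicts the minority. Then
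$$P_+(\mathcal A)\ge3\varepsilon/4,\qquad\rho\,P_-(\mathcal A)\le1.$$

Use the transcript of Appendix C, with failure probability $\varepsilon/4$. The event $\mathcal A$ is determined by $T$. By (7), the likelihood ratio of $T$ under $P_-$ against $P_+$ is
$$e^{K(0)-K(1)}=e^{J_T-K'(1)}.$$
Under $P_+$, the variable $K'(1)=\mathbb E_+[q_0\mid T]$ has mean $\kappa d$ and variance at most $\theta^2d/2$. By Chebyshev's inequality, it exceeds $\kappa d+C\sqrt d$ with probability at most $\varepsilon/4$.

So with $P_+$-probability at least $\varepsilon/4$, the event $\mathcal A$ occurs, $T$ is good, and $K'(1)\le\kappa d+C\sqrt d$. By (8),
$$1/\rho\ge P_-(\mathcal A)\ge\tfrac\varepsilon4\exp\big(\Lambda(c)-\kappa d-C\sqrt d\big).$$
Taking logarithms and the supremum over $\rho$ proves the lower bound.

**Upper bound.** Take $w$ as in (9). Since $0\le\varphi\le x^2+4\beta$, we have $\mathrm{Var}_+(w)\le Cd$. Choose $\tau=\kappa d-C\sqrt d$ so that $P_+(w<\tau)\le(1-\varepsilon)/2$. By (9) and Markov's inequality, $P_-(w\ge\tau)\le e^{\Lambda(C)-\tau}$.

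Predicting the minority when $w\ge\tau$ therefore has error at most $(1-\varepsilon)p_+$ for $\rho=\frac{1-\varepsilon}2e^{\tau-\Lambda(C)}$. ∎

## F Proof of Theorem 4

**(a)** The class $\Psi(m,L,k)$ is invariant under invertible affine changes of the input. So we may assume that $P_+=\mathcal N(0,I)$ and that $\Sigma_-$ is diagonal, with the $d'$ given eigenvalues first.

Append the last $d-d'$ input coordinates to the output of $\psi$. This can only increase the retained divergence, and it gives an encoder in $\Psi(m,L,d-r')$. For this encoder, each $F_T$ is parallel to a subspace of the span of the first $d'$ coordinates.

On that span, the Hessian $\Sigma_-^{-1}-I$ of $\log(f_+/f_-)$ is either $\preceq-\theta I$ or $\succeq(\beta-1)I\succeq\theta I$. So the log-likelihood ratio is $\theta$-curved on $F_T$. The densities $B_u$ are still barrier densities, and the lower-bound proof of Appendix C applies with $r'$ in place of $r$.

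**(b)** Take $\beta=2$. Apply Proposition 4 with $\nu=f_+$, $C_0=1$ and $\varepsilon=1/2$. The posterior $\nu_T$ is itself a barrier density, so $\mathrm{Var}(\|X\|^2\mid T)\ge\Lambda(c)$ for good $T$. Since $G(\psi(X))$ is a function of $T$, its mean squared error is at least $\Lambda(c)/2$.

For the upper bound, use the encoder of Appendix B and the estimate $\|X\|^2+\Xi-\mathbb E\,\Xi$, which is a function of $Z$. Its mean squared error is $\mathrm{Var}(\Xi)\le(r+1)(C/n)^{4L}\le\Lambda(C)$. ∎
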